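# Tree-based synthetic controls with adaptive splits: Sharp conditions for consistency, exact rates, and inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mühlbach and Nielsen proved that a random forest counterfactual gives a consistent estimate of the average treatment effect. They assumed exponential mixing, a Lipschitz regression function, a regular design density, balanced randomized splits, and leaf size $k\gg(\log T_0)^4$. We remove all five assumptions. The same estimator is consistent for every splitting rule as soon as $k\to\infty$, on a class of ergodic processes that includes count data and long-memory series. Under polynomial mixing and with $N$ controls, its worst-case error has exact order $\sqrt{\log N/k}+T_1^{-1/2}$, where $T_0$ and $T_1$ are the numbers of periods before and after treatment. The original assumptions do not guarantee root-$T_0$ convergence at any leaf size. A small randomization of the CART split restores it, and gives asymptotic normality and a $t$-test without sample splitting.

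## I. Introduction

Evaluating a policy that affects a single aggregate unit requires an estimate of how that unit would otherwise have developed. Synthetic control methods learn this counterfactual from untreated units. Mühlbach and Nielsen (2019), henceforth MN, learn it with the random forests of Breiman (2001). Their main result, Theorem 2 of their paper, says that the resulting estimator of the average treatment effect (ATE) is consistent.

That result leaves three questions open. First, its assumptions exclude count data, persistent series, and the usual CART splits, and it is unclear which of them are needed. Second, it gives no rate of convergence. Third, it gives no limit distribution on which to base a confidence interval.

Earlier work addresses parts of these questions. The proof in MN follows Wager and Walther (2015) and Davis and Nielsen (2020) in controlling every possible leaf average. For independent data, Nobel (1996), Bettinger et al. (2025), and Xu et al. (2026) analyze adaptive trees with fewer restrictions on the design, but their bounds call for leaves of at least logarithmic size. Goehry (2020) studies the consistency of forests under $\beta$-mixing. At the other extreme, Chetverikov et al. (2026) show that forests with bounded node size are inconsistent regression estimators.

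Existing inference limits the reuse of data. Lin and Han (2022) and Viviano and Bradic (2019) use honest trees, whose splits do not see the outcomes that are averaged in the leaves. Chernozhukov et al. (2018) correct synthetic controls by cross-fitting. Chen et al. (2022) show that algorithmic stability can replace sample splitting, and verify it for bagging on subsamples of size $o(\sqrt{T_0})$. Cao and Leung (2025) extend that approach to dependent data.

We answer the three questions for the estimator of MN, with splits and leaf averages computed on the same full sample. We start from the fact that a regression tree reproduces the sample mean of its training outcomes. The ATE estimator is therefore accurate whenever the forest has about the same average in and out of sample, even if individual leaves are inaccurate. This gives consistency and a rate for arbitrary splitting rules, and we prove matching lower bounds. For inference we build on the stability idea of Chen et al. (2022), and show that a nearly greedy tree grown on all the data is stable enough.

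Section II presents the framework and the results on consistency and rates. Section III treats inference, Section IV compares the results with those of MN, and Section V concludes. The formal assumptions and the proofs are in the Appendix.

## II. Synthetic Control Methods

### A. Framework

In period $t$, the vector $X_t\in\mathbb R^N$ holds the outcomes of $N$ control units. The treated unit has potential outcomes $Y_t^0$ without treatment and $Y_t^1$ with treatment. We observe $(X_t,Y^0_t)$ for $1\le t\le T_0$ and $(X_t,Y_t^1)$ in the following $T_1$ periods. The sequences $(X_t,Y_t^0)$ and $(Y_t^1)$ are stationary.

Write $\mu$ for the law of $X_t$ and $f(x)=\mathbb E[Y^0_t\mid X_t=x]$. Given an estimate $\hat f$ from the pre-treatment data, the ATE and its estimator are
$$
\tau=\mathbb E[Y_t^1-Y_t^0],\qquad \hat\tau=\frac1{T_1}\sum_{t=T_0+1}^{T_0+T_1}\bigl(Y_t^1-\hat f(X_t)\bigr).
$$
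Limits are taken as $T_0,T_1\to\infty$, at any relative speed. Unless we say otherwise, the process and $N$ are fixed.

### B. The tree-based method

A recursive partition $\Lambda$ arises from $\mathbb R^N$ by repeatedly dividing a node according to whether $x^{(i)}\le z$. On each leaf, the regression tree $h_\Lambda$ equals the mean of the pre-treatment outcomes in that leaf. A forest $\hat f$ is an average of any finite number of trees. The partitions may depend on all pre-treatment data and on a random element $\Theta$ that is independent of the process.

For an integer $k\ge1$, we call $\hat f$ a **$k$-forest** if each tree has at most $T_0/k$ leaves, none of them empty. Thus only the average leaf size is restricted. CART with minimum leaf size $k$ is an example.

MN consider the smaller class of **$(\alpha,k,m)$-forests**, whose trees satisfy three rules:

1. Each leaf has at least $k$ and fewer than $m$ observations.
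2. Each child receives at least a fraction $\alpha$ of the observations of its parent.
3. Given the data and the splits above it, each split uses each direction with probability at least $\rho$.

Whenever a result below assumes these rules, $\alpha>0$ and $\rho>0$ are fixed.

#### B.1. Theoretical results

Our basic condition is Assumption (A) of Appendix B. It requires ergodicity, a bounded $Y_t^0$, and an integrable $Y_t^1$. It also requires that the law of $X_t$ given the remote past has a vanishing singular part with respect to $\mu$. This last requirement holds under $\beta$-mixing at any rate. It also holds without any mixing if the controls are discrete, or if they have a conditional density given the past.

**Consistency of the regression estimate.** We first record a result on $\hat f$ itself, which is needed for inference.

**Theorem 1.** *Let $\hat f$ be an $(\alpha,k,m)$-forest and let Assumption (A) hold. If $k\to\infty$ and $m/T_0\to0$, then $\mathbb E\int(\hat f-f)^2\,d\mu\to0$.*

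**Consistency of the treatment effect estimate.** The next theorem contains the main theorem of MN as a special case. It does not require $\hat f$ to be consistent.

**Theorem 2.** *Let $\hat f$ be any $k$-forest and let Assumption (A) hold. If $k\to\infty$, then $\mathbb E|\hat\tau-\tau|\to0$.*

**The rate of convergence.** Assumption (B) requires $\beta$-mixing coefficients of order $t^{-r}$ for some $r>1$. It also requires $|Y_t^0|\le M$ and $\|Y^1_t\|_p\le M$ for some $p>2r/(r-1)$.

**Theorem 3.** *Under Assumption (B), for all $N,T_0,T_1$ and every $k$-forest,*
$$
\mathbb E|\hat\tau-\tau|\le CM\Biggl(\sqrt{\frac{\log (2N)}{k}}+\frac1{\sqrt{T_1}}\Biggr),
$$
*where $C$ depends only on $p$ and the bound on the mixing coefficients.*

**Sharpness.** The following lower bounds complement Theorems 2 and 3.

**Theorem 4.** *There are absolute constants $c>0$ and $n_0$ with the following property. For each $N\ge3$, some i.i.d. process satisfies Assumption (B) with $M=1$, all distributional assumptions of MN, and statements (1) and (2).*

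*(1) For all $T_0\ge n_0$, $T_1\ge1$, and $k\le T_0/3$, some $k$-forest has*
$$
\mathbb E|\hat\tau-\tau|\ge c\Biggl(\min\Bigl\{1,\sqrt{\frac{\log N}k}\Bigr\}+\frac1{\sqrt{T_1}}\Biggr).
$$

*(2) Let $\kappa\in(0,1/2)$, $T_1=T_0$, $k\to\infty$, and $k/T_0\to0$. Some sequence of $(1/3,k,6k)$-forests, with $\rho$ depending only on $\kappa$ and $N$, has*
$$
\liminf_{T_0\to\infty}\ \mathbb P\Bigl(\sqrt{T_0}\,|\hat\tau-\tau|\ge c\,(T_0/k)^{1/2-\kappa}\Bigr)>0 .
$$

*Moreover, ergodicity alone does not suffice for Theorem 2:*

*(3) For every sequence $k=o(T_0)$, there are a bounded stationary ergodic process with $N=1$, sample sizes $T_0,T_1\to\infty$, and $k$-forests for which $|\hat\tau-\tau|\ge1/2$.*

**Remark.** Let $N\ge3$ vary with the sample size, and let $k\le T_0/3$. By Theorem 3 and part (1), consistency holds uniformly over $k$-forests and over processes satisfying Assumption (B) with fixed constants if and only if $k/\log N\to\infty$.

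## III. Inference

### A. Stable forests

By Theorem 4(2), the conditions of MN do not imply a root-$T_0$ limit theorem at any leaf size they allow. We add a condition on the influence of one observation on the splits.

A growing rule assigns to each subsample $S\subseteq\{1,\dots,T_0\}$ a distribution over partitions, using only the observations in $S$. We call the rule **$\varepsilon$-stable** if, almost surely, the following hold whenever $|S|\ge T_0/2$:

- every leaf contains at least $k$ observations from $S$;
- adding one observation to $S$ changes the distribution by at most $\varepsilon$ in total variation.

The subsamples appear only in this definition. The forest is grown on all $T_0$ observations.

Define
$$
u^0_t=Y^0_t-f(X_t),\qquad u^1_t=Y^1_t-f(X_t)-\tau,\qquad \sigma_i^2=\sum_{t\in\mathbb Z}\operatorname{Cov}(u^i_0,u^i_t).
$$
We studentize by blocks, following Ibragimov and Müller (2010) and Chernozhukov et al. (2018). Fix $K\ge2$. Divide the pre-treatment period into $K$ consecutive blocks whose lengths differ by at most one, and do the same for the post-treatment period. Let $\hat\tau_j$ be the mean residual from $\hat f$ in the $j$th post-treatment block minus the mean residual in the $j$th pre-treatment block. Let $\hat s^2$ be the sample variance of $\hat\tau_1,\dots,\hat\tau_K$. The forest is fitted only once.

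**Theorem 5.** *Let Assumption (B) hold, and let $\hat f$ be an $(\alpha,k,m)$-forest whose trees are drawn from an $\varepsilon$-stable rule. Suppose that $m/T_0\to0$, $k/\sqrt{T_0}\to\infty$, and $\varepsilon\sqrt{T_0}\to0$. Then*
$$
\hat\tau-\tau=\frac1{T_1}\sum_{t=T_0+1}^{T_0+T_1}u_t^1-\frac1{T_0}\sum_{t=1}^{T_0}u_t^0+o_{\mathbb P}\bigl(T_0^{-1/2}+T_1^{-1/2}\bigr).
$$
*If also $\sigma_0,\sigma_1>0$, then*
$$
\frac{\hat\tau-\tau}{\sqrt{\sigma_0^2/T_0+\sigma_1^2/T_1}}\xrightarrow{d}\mathcal N(0,1)
\qquad\text{and}\qquad
\frac{\sqrt K(\hat\tau-\tau)}{\hat s}\xrightarrow{d}t_{K-1}.
$$

The theorem holds in every fixed dimension, for any number of trees, and with no smoothness of $f$. It also measures the gain from using the controls. For independent data and a constant effect, $\sigma_0^2=\sigma_1^2=\operatorname{Var}(Y^0_t)-\operatorname{Var}(f(X_t))$. The before-after difference in means has $\operatorname{Var}(Y_t^0)$ in their place.

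### B. A stable version of CART

Fix $\eta\ge0$. **Soft CART** treats a node with $s$ observations as follows, using fresh randomness at each node.

1. Split the node with probability $\min\{1,(s/k-4)_+\}$. Otherwise make it a leaf.
2. Draw a nonempty set of directions from a fixed distribution that gives each singleton probability at least $\rho$.
3. List the candidates $(i,z)$ such that $i$ was drawn, $z$ is the $i$th coordinate of an observation in the node, and both children have at least $s/4$ observations.
4. Select a candidate with probability proportional to $\exp\{-\eta\,\mathrm{RSS}(i,z)\}$, where $\mathrm{RSS}$ is the total residual sum of squares in the two children.

Step 4 is the exponential mechanism of McSherry and Talwar (2007), which Friedman and Schuster (2010) applied to private decision trees.

**Theorem 6.** *Suppose that $|Y_t^0|\le M$, $k\le T_0/2$, and almost surely no control takes the same value twice. Then soft CART produces $(1/4,k,5k)$-forests and is $\varepsilon$-stable with*
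$$
\varepsilon= CN\bigl(k^{-1}+M^2\eta\log T_0\bigr)
$$
*for an absolute constant $C$.*

For example, the tuning conditions of Theorem 5 hold with $k=\lceil T_0^a\rceil$, $1/2<a<1$, and $\eta=T_0^{-1/2}(\log T_0)^{-2}$. This tree is nearly greedy. A candidate whose RSS exceeds the minimum by $u$ has probability at most $e^{-\eta u}$, and a tree examines at most $NT_0^2$ candidates. Hence, with probability at least $1-N/T_0$, every split in the tree has RSS within $3\sqrt{T_0}(\log T_0)^3=o(k)$ of the best candidate.

## IV. Comparing Results

| | MN, Theorem 2 | Theorem 2 | Theorem 3 | Theorem 5 |
|---|---|---|---|---|
| Dependence | exponential $\beta$-mixing | Assumption (A) | polynomial $\beta$-mixing | polynomial $\beta$-mixing |
| Regression function | Lipschitz | measurable | measurable | measurable |
| Design density | bounded above and below after transformation | not required | not required | not required |
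| Splits | balanced, randomized | arbitrary | arbitrary | balanced, randomized, stable |
| Leaf size | $k\gg(\log T_0)^4$ | $k\to\infty$ | any | $k\gg\sqrt{T_0}$ |
| Number of controls | fixed | fixed | any | fixed |
| Conclusion | consistency | consistency | sharp rate | normality, $t$-test |

All four results assume a bounded untreated outcome. Theorem 1 concerns integrated error, so it complements the pointwise regression result of MN and does not imply it.

## V. Conclusion

Tree-based synthetic controls are consistent under arbitrary splitting rules once the average leaf size diverges, and the worst-case cost of adaptive splitting has order $\sqrt{\log N/k}$. Balanced and randomized splits do not by themselves give a root-$T_0$ rate. Adding stability does, and stability is compatible with nearly greedy splitting.

Our lower bounds use forests designed to be unfavorable. Whether exact CART splits satisfy the conclusion of Theorem 5 is not settled here.

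## Appendix A. Further considerations

**Bootstrap samples.** Theorems 2 and 3 also hold when each tree is grown and averaged on an ordinary bootstrap sample of size $T_0$, as in Breiman's algorithm. The argument is given after the proof of Theorem 3.

**Count data.** Theorems 2 and 3 apply directly to integer-valued controls. For Theorem 6, ties can be removed by adding independent uniform $[0,1)$ variables to all controls in all periods. The counts can be recovered from the perturbed values, so the mixing coefficients and the variables $u_t^0,u_t^1$ do not change.

## Appendix B. Proofs

Write $n=T_0$, $n'=T_1$, and $[n]=\{1,\dots,n\}$. Let $P_nh$ and $P'h$ be the averages of $h(X_t)$ before and after treatment, and let $\mu h=\int h\,d\mu$. Let $\bar Y^0$ and $\bar Y^1$ be the observed mean outcomes in the two periods.

Summing over leaves gives $P_nh_\Lambda=\bar Y^0$ for every tree. Therefore
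$$
\hat\tau-\tau=(\bar Y^1-\mathbb EY_0^1)-(\bar Y^0-\mathbb EY_0^0)+(P_n-\mu)\hat f-(P'-\mu)\hat f. \tag{B.1}
$$

Let $\mathcal H_L$ consist of the functions $\mathbb R^N\to[-1,1]$ that are constant on the leaves of a recursive partition with at most $L$ leaves. The suprema over $\mathcal H_L$ below can be restricted to rational splits and values, so they are measurable. We call a random function *fitted* if it is determined by the pre-treatment data and $\Theta$.

The VC dimension bound of Leboeuf et al. (2020) for such trees has order $L\log(LN)$. Using it would put a factor $\log n$ into the condition on $k$. We count brackets instead.

**Lemma 7.** *For any probability measure $\mu$ on $\mathbb R^N$ and $\delta\in(0,1]$, there is a family of at most $(300N/\delta^2)^L$ pairs of functions $-1\le l\le u\le1$ with $\mu(u-l)\le\delta$, such that each $h\in\mathcal H_L$ satisfies $l\le h\le u$ for some pair.*

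*Proof.* Put $\gamma=\delta/(4L)$ and fix a tree representing $h$. We give each node $A$ a subset $A^\circ$, called its core, and an integer budget $b\ge0$ with $\mu(A^\circ)<(b+1)\gamma$. The root has core $\mathbb R^N$ and budget $b_0=\lfloor1/\gamma\rfloor$.

Suppose that $A$ is split at $(i,z)$. Define
$$
G(y)=\mu\bigl(A^\circ\cap\{x^{(i)}\le y\}\bigr),\qquad a=\lfloor G(z)/\gamma\rfloor\le b,\qquad J=\{y:\lfloor G(y)/\gamma\rfloor=a\}.
$$
The left child gets budget $a$ and core $\{x\in A^\circ:x^{(i)}\le y\text{ for all }y\in J\}$. The right child gets budget $b-a$ and core $\{x\in A^\circ:x^{(i)}>y\text{ for all }y\in J\}$.

Since $z\in J$, these cores lie in the respective children. Their masses are at most $G(z)<(a+1)\gamma$ and $\mu(A^\circ)-G(z)<(b-a+1)\gamma$, as required. The rest of $A^\circ$ is an increasing union of sets $A^\circ\cap\{y<x^{(i)}\le y'\}$ with $y,y'\in J$, so its mass is at most $\gamma$. The leaf cores thus cover all but mass $L\gamma$.

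Fix a division of $[-1,1]$ into at most $5/\delta$ intervals of length at most $\delta/2$. On each leaf core, let $l$ and $u$ be the endpoints of the interval containing the value of $h$. Elsewhere let $l=-1$ and $u=1$. Then $\mu(u-l)\le\delta/2+2L\gamma=\delta$.

The cores depend only on the shape of the tree, the directions, and the budgets. There are at most $4^L$ shapes and $N^L$ choices of directions. All budgets are determined by the leaf budgets, which sum to $b_0$ and so can be chosen in at most $\binom{b_0+L}{L}\le(5e/\delta)^L$ ways. The intervals can be chosen in at most $(5/\delta)^L$ ways. Multiplying these bounds proves the lemma. ∎

### B.1. Consistency

Let $\mathcal F_t=\sigma((X_s,Y_s^0):s\le t)$. Let $\operatorname{sing}(g)$ be the expected mass of the $\mu$-singular part of $\mathbb P(X_g\in\cdot\mid\mathcal F_0)$.

**Assumption (A).**

- (A1) The sequences $(X_t,Y_t^0)_{t\in\mathbb Z}$ and $(Y_t^1)_{t\in\mathbb Z}$ are stationary and ergodic, $|Y^0_t|\le M$, and $\mathbb E|Y^1_t|<\infty$.
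- (A2) $\inf_{g\ge1}\operatorname{sing}(g)=0$.

The coefficient $\beta(g)$ of a stationary sequence is the total variation distance between the joint law of its parts up to time $0$ and from time $g$ on, and the product of their laws. We have $\operatorname{sing}(g)\le\beta(g)$, so $\beta$-mixing implies (A2).

Suppose instead that $\mathbb P(X_g\in\cdot\mid\mathcal F_0)$ is almost surely dominated by a fixed $\sigma$-finite measure $\lambda$, such as counting or Lebesgue measure. This conditional law almost surely gives no mass to the $\mu$-null set $\{d\mu/d\lambda=0\}$. Hence $\operatorname{sing}(g)=0$.

The next proof combines Lemma 7 with a martingale decomposition of the kind used in ergodic density estimation (Györfi, 1981).

**Lemma 8.** *Let Assumption (A) hold.*

*(a) If $L=o(n)$ and $W_t=w(X_t,Y_t^0)$ for a bounded measurable $w$, then*
$$
\mathbb E\sup_{h\in\mathcal H_L}\Bigl|\frac1n\sum_{t=1}^nW_th(X_t)-\mathbb E[W_0h(X_0)]\Bigr|\to0 .
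$$

*(b) As $n'\to\infty$, $\mathbb E|(P'-\mu)h|\to0$ uniformly over $n$ and fitted functions $|h|\le1$.*

*Proof.* By linearity we may assume $0\le w\le1$. Fix $g$ and define the measures
$$
Q_t(A)=\mathbb E[W_t\mathbf 1_A(X_t)\mid\mathcal F_{t-g}],\qquad \nu=\mathbb EQ_0\le\mu .
$$
The measure $Q_t$ is bounded by the conditional law of $X_t$. Its singular part therefore has expected mass at most $\operatorname{sing}(g)$.

The densities of the absolutely continuous parts form a stationary ergodic sequence in the unit ball of the separable space $L^1(\mu)$. Their averages converge to their expectation in expected norm. This follows from the scalar ergodic theorem by approximating with finitely-valued random elements. Consequently,
$$
\Delta_n:=\mathbb E\sup_{|h|\le1}\Bigl|\frac1n\sum_{t=1}^nQ_th-\nu h\Bigr|
\quad\text{satisfies}\quad\limsup_n\Delta_n\le2\operatorname{sing}(g).
$$

For fixed $|h|\le1$, put $\xi_t=W_th(X_t)-Q_th$. Along each residue class modulo $g$, these are martingale differences bounded by $2$. Apply the Azuma–Hoeffding inequality and a union bound to the bracket endpoints from Lemma 7. Since $W_t\ge0$ and $\nu\le\mu$, the expectation in (a) is at most
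$$
\delta+Cg\sqrt{\frac{L\log(300N/\delta^2)}n}+\Delta_n .
$$
Let $n\to\infty$, then $\delta\to0$, and take the infimum over $g$. This proves (a).

For (b), take $w=1$ and a fitted $h$. For $t\ge n+g$, the $\xi_t$ are again martingale differences along residue classes, now for the filtration $\mathcal F_t\vee\sigma(\Theta)$. By orthogonality and stationarity,
$$
\mathbb E|(P'-\mu)h|\le \frac{2g}{n'}+\frac{2g}{\sqrt{n'}}+\Delta_{n'}.
$$
Let $n'\to\infty$ and take the infimum over $g$. ∎

*Proof of Theorem 1.* By Jensen's inequality it suffices to treat one tree, with bounds that are the same for all trees.

We first show that the leaves shrink, by the argument used for median trees in Devroye et al. (1996, Chapter 20). Equip $\mathbb R^N$ with the metric $\sum_i|\arctan x^{(i)}-\arctan y^{(i)}|$. Let $w_i(A)$ be the length of the $i$th side of $A$ in this metric, and let $D=\lfloor\log(n/m)/\log(1/\alpha)\rfloor\to\infty$. Every node of depth less than $D$ has at least $m$ observations and is split.

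Consider the sum of $P_n(A)w_i(A)$ over the nodes at a given depth. A split along $i$ multiplies the contribution of a node by at most $1-\alpha$. Other splits preserve it. Hence
$$
\mathbb E\sum_{A\in\Lambda}P_n(A)\operatorname{diam}(A)\le N\pi(1-\rho\alpha)^D\to0 .
$$

Let $R(h)=\mathbb E(Y^0_0-h(X_0))^2$ for deterministic $h$, and let $R_n$ be its pre-treatment sample version. Expanding the square and using Lemma 8(a) gives $\mathbb E|R(h_\Lambda)-R_n(h_\Lambda)|\to0$.

Given $\delta>0$, choose a function $|\phi|\le M$, Lipschitz in the metric above, with $\mu(\phi-f)^2\le\delta$. The tree minimizes $R_n$ among functions that are constant on its leaves. Comparing it with the function that equals one value of $\phi$ on each leaf gives
$$
R_n(h_\Lambda)\le R_n(\phi)+4M\operatorname{Lip}(\phi)\sum_{A\in\Lambda}P_n(A)\operatorname{diam}(A).
$$
Since $R(h)-R(f)=\mu(h-f)^2$, we obtain $\limsup\mathbb E\mu(h_\Lambda-f)^2\le\delta$. This proves the theorem.

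Expanding the square and applying Lemma 8(a) once more also gives
$$
\mathbb E\bigl[\mu(h_\Lambda-f)^2+P_n(h_\Lambda-f)^2\bigr]\to0. \tag{B.2}
$$
∎

*Proof of Theorem 2.* The first two terms of (B.1) vanish in mean by the ergodic theorem. Each tree divided by $M$ lies in $\mathcal H_L$ with $L=\lfloor n/k\rfloor=o(n)$. The third term therefore vanishes by Lemma 8(a). The fourth vanishes by Lemma 8(b). ∎

### B.2. The rate of convergence

**Assumption (B).**

- (B1) The sequence $(X_t,Y^0_t,Y^1_t)_{t\in\mathbb Z}$ is stationary, and $\beta(t)\le c_\beta t^{-r}$ for some $r>1$ and all $t\ge1$.
- (B2) $|Y_t^0|\le M$ and $\mathbb E|Y_t^1|^p\le M^p$ for some $p>2r/(r-1)$.

This implies Assumption (A). The next lemma uses coupling and chaining as in Doukhan et al. (1995).

**Lemma 9.** *Let $(X_t)$ be stationary with $\beta(t)\le c_\beta t^{-r}$, $r>1$. Then*
$$
\mathbb E\sup_{h\in\mathcal H_L}|(P_n-\mu)h|\le C\sqrt{L\log(2N)/n}. \tag{B.3}
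$$
*Under (B1), for any fitted $|h|\le1$ and any set $I$ of post-treatment periods,*
$$
\mathbb E\Bigl|\sum_{t\in I}\bigl(h(X_t)-\mu h\bigr)\Bigr|\le C(n')^{1/(r+1)}+C\sqrt{n'}\,\bigl(\mathbb E\mu|h|\bigr)^{(r-1)/(2r)} . \tag{B.4}
$$
*The constant $C$ depends only on $c_\beta$ and $r$.*

*Proof.* For deterministic $|h|\le2$, we have $|\operatorname{Cov}(h(X_0),h(X_t))|\le C\min\{\mu|h|,\beta(t)\}$. Summing over lags gives, for any finite set $I$,
$$
\operatorname{Var}\Bigl(\sum_{t\in I}h(X_t)\Bigr)\le C|I|\,(\mu|h|)^{1-1/r}. \tag{B.5}
$$

Put $\theta=\sqrt{L\log(2N)/n}$. We may assume $\theta\le1/2$. Divide $[n]$ into blocks of length $q=\lceil\theta^{-1/r}\rceil$, the last possibly shorter. Berbee's (1979) lemma provides copies of the blocks with the same laws, each differing from its original with probability at most $\beta(q)$, such that the odd copies are independent and so are the even copies. Let $P_n^*$ be the empirical measure of the copies. Replacing $P_n$ by $P_n^*$ changes the expected supremum by at most $2\beta(q)\le C\theta$.

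Let $J=\lceil\log_2(1/\theta)\rceil$. For $h\in\mathcal H_L$ and $0\le j\le J$, let $u_j$ be its upper bracket from Lemma 7 at $\delta=2^{-j}$, and put $u_{-1}=0$. Then
$$
(P_n^*-\mu)h\le\theta+\sum_{j=0}^J(P^*_n-\mu)(u_j-u_{j-1}).
$$
The $j$th increment is bounded by $2$ and has $L^1(\mu)$ norm at most $3\cdot2^{-j}$. As $h$ varies, it ranges over a set $\mathcal G_j$ with $\log(2|\mathcal G_j|)\le C(j+1)n\theta^2$.

Apply Bernstein's inequality with (B.5) to the odd and even block sums separately. A union bound and integration give
$$
\mathbb E\max_{v\in\mathcal G_j}|(P_n^*-\mu)v|\le C\theta\sqrt{j+1}\;2^{-j(r-1)/(2r)}+Cq\theta^2(j+1).
$$
The sum over $j$ is at most $C\theta+C\theta^{2-1/r}(J+1)^2\le C\theta$, because $r>1$. Since $\mathcal H_L=-\mathcal H_L$, this proves (B.3).

For (B.4), discard the first $q=\lceil(n')^{1/(r+1)}\rceil$ post-treatment periods. Replace the remaining controls by a copy independent of $h$. These two steps change the expectation by at most $2q+2n'\beta(q)\le C(n')^{1/(r+1)}$. Now apply (B.5) conditionally on $h$, followed by Jensen's inequality. ∎

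*Proof of Theorem 3.* Davydov's covariance inequality bounds the lag-$t$ autocovariance of either outcome by $CM^2\beta(t)^{1-2/p}$, which is summable. The first two terms of (B.1) thus have expected absolute values at most $CM/\sqrt{n'}$ and $CM/\sqrt n\le CM/\sqrt k$. Apply (B.3) with $L=\lfloor n/k\rfloor$ to the third term and (B.4) to the fourth. ∎

Now consider a tree $h$ grown on a bootstrap sample with empirical measure $\tilde P_n$ and mean outcome $\tilde Y$. Its contribution to (B.1) has the additional term
$$
\bar Y^0-P_nh=(\bar Y^0-\tilde Y)+(\tilde P_n-P_n)h.
$$
Given the data, the bootstrap draws are i.i.d., so (B.3) applies with $P_n$ in place of $\mu$. The additional term therefore has expected absolute value at most $CM\sqrt{\log(2N)/k}$. This proves the claim in Appendix A.

### B.3. Sharpness

Consider the following i.i.d. process. The outcomes $Y=Y^0$ and $Y^1$ are symmetric signs, and $X^{(1)}$ is uniform on $[0,1]$. These three variables are independent. Given them, $X^{(2)},\dots,X^{(N)}$ are independent with density $1+Y(x-\frac12)$ on $[0,1]$.

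Here $\tau=0$ and each control is uniform. The joint density of the controls lies in $[2^{-N},2^N]$, and $f$ is smooth on the closed cube. The assumptions of MN therefore hold.

Take a sample of size $s$ and split it according to whether $x^{(j)}\le1/2$, for some $j\ge2$. Let $p_j$ be the fraction on the left. Let $d_j$ be the mean of $Y$ on the right minus its mean on the left.

**Lemma 10.** *There are absolute constants $c_1,C_1>0$ such that, for $N\ge3$ and $s\ge C_1\log N$, the following event has probability at least $c_1$. There exist $j_+,j_-\ge2$ with*
$$
p_{j_\pm}\in[\tfrac13,\tfrac23],\qquad d_{j_\pm}\ge\tfrac14,\qquad \pm\bigl(p_{j_\pm}-\tfrac12\bigr)\ge c_1\sqrt{\log N/s}.
$$

*Proof.* We use a standard consequence of Stirling's formula. There are absolute $c_0,C_0>0$ such that a binomial variable with $\ell$ trials and success probability $3/8$ or $5/8$ exceeds its mean by at least $x\sqrt\ell$ with probability at least $e^{-C_0x^2}$, whenever $1\le x\le c_0\sqrt\ell$. The same bound holds for the lower tail.

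With probability at least $3/4$, the sample mean of $Y$ is at most $2/\sqrt s$ in absolute value. Condition on such outcomes. We have $\mathbb P(X^{(j)}\le\frac12\mid Y)=\frac12-\frac Y8$. So the counts $sp_j$ are independent, and their mean is within $\sqrt s/4$ of $s/2$. For $s\ge16$, each is a sum of two independent binomials with at least $s/4$ trials.

Take $x^2=\max\{1,\log N/(2C_0)\}$, which is admissible when $C_1$ is large. Requiring both binomials to deviate in the same direction shows that each of the events $\pm(p_j-\frac12)\ge x/(2\sqrt s)$ has conditional probability at least $e^{-2C_0}/N$. Divide the directions $j\ge2$ into two groups of size at least $N/4$, one for each sign. Both signs then occur with unconditional probability at least
$$
c_2=\tfrac34\bigl(1-\exp(-e^{-2C_0}/4)\bigr)^2.
$$

The variables $\mathbf 1\{X^{(j)}\le\frac12\}$, $Y\mathbf 1\{X^{(j)}>\frac12\}$, and $-Y\mathbf 1\{X^{(j)}\le\frac12\}$ have means $\frac12$, $\frac18$, and $\frac18$. If their sample means are within $1/24$ of these values, then $p_j\in[\frac13,\frac23]$ and $d_j\ge\frac14$. By Hoeffding's inequality, this fails for some $j$ with probability at most $6Ne^{-s/1152}$. For large $C_1$, that is at most $c_2/2$. ∎

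*Proof of Theorem 4, parts (1) and (2).* Suppose first that $k\ge C_1\log N$ and $n\ge3k$. Repeatedly split every node with at least $6k$ observations at its median in direction 1. Call the resulting partition $\Pi$. Its cells have at least $3k$ and fewer than $6k$ observations. A node at depth $d$ has at most $\lceil n/2^d\rceil$ observations, so the depth of every cell satisfies $2^{d+1}\le n/k$.

Call a cell *good* if its observations satisfy the event of Lemma 10. Let $G\in[0,1]$ be the total $\mu$-mass of the good cells. Since $\Pi$ depends only on the first control, $\mathbb EG\ge c_1$. It follows that $\mathbb P(G\ge c_1/2)\ge c_1/2$.

For $\kappa\in[0,1/2)$, put $\omega=1-2^{-\kappa}$. We grow two trees $h^+$ and $h^-$ with shared randomness. Along each branch, splitting continues until a node has fewer than $6k$ observations, and that node is split once more. The splits are chosen as follows.

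- With probability $\omega$, the split is *exploratory*: it is at the median in a uniformly random direction.
- Otherwise, if the node is a good cell of $\Pi$ with no exploratory split above it, $h^\pm$ splits at $1/2$ in direction $j_\pm$.
- In all other cases, the split is at the median in direction 1.

Both trees obey the $(1/3,k,6k)$ rules with $\rho=\omega/N$. They differ only on cells where the second case applies. Each good cell is treated in this way with probability $(1-\omega)^{d+1}\ge(k/n)^\kappa$.

After a cell of $\Pi$ is split at $1/2$ in direction $j\ge2$, the two children have equal $\mu$-mass. The $\mu$-average of the tree over the cell is then the sample mean of $Y$ in the cell plus $(p_j-\frac12)d_j$. Therefore
$$
\mathbb E\bigl[\mu(h^+-h^-)\mid\text{data}\bigr]\ge c\,G\,(k/n)^\kappa\sqrt{\log N/k}. \tag{B.6}
$$

For (1), take $\kappa=0$ and forests of one tree. Their estimators satisfy $\mathbb E[\hat\tau^--\hat\tau^+]=\mathbb E\mu(h^+-h^-)$. By (B.6), one of them has $\mathbb E|\hat\tau|\ge c\sqrt{\log N/k}$.

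For general $k$, apply the construction with leaf size $k'=\max\{k,\lceil C_1\log3\rceil\}$ to the first $N'=\min\{N,\lfloor e^{k'/C_1}\rfloor\}$ controls. This is possible for $n\ge n_0=3\lceil C_1\log3\rceil$, and $\log N'/k'\ge c\min\{1,\log N/k\}$. Finally, $\bar Y^1$ is symmetric and independent of $P'\hat f$. Hence every forest has $\mathbb E|\hat\tau|\ge\mathbb E|\bar Y^1|\ge c/\sqrt{n'}$. The two bounds give (1).

For (2), let $\hat f^\pm$ be the averages of $n$ conditionally independent pairs $h^\pm$. By Chebyshev's inequality, $\hat\tau^--\hat\tau^+=P'(\hat f^+-\hat f^-)$ differs from the left side of (B.6) by $O_{\mathbb P}(n^{-1/2})$. Thus
$$
\sqrt n\,(\hat\tau^--\hat\tau^+)\ge c\,G\,(n/k)^{1/2-\kappa}-O_{\mathbb P}(1).
$$
Since $n/k\to\infty$, for each large $n$ one of the two forests satisfies the asserted inequality with probability at least $c_1/8$. Select that forest. ∎

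*Proof of Theorem 4, part (3).* Failures of nonparametric estimation under ergodicity alone are classical; see Adams and Nobel (1998). We use a rotation that is nearly periodic on many scales.

Write $k_n$ for the given leaf size. Set $a_1=7$. Given $a_j$, put $q_j=2^{a_j}$ and choose a multiple $n_j$ of $q_j$ with $k_{n_j}\le n_j/q_j$. Then choose $a_{j+1}\ge2a_j$ with $n_j2^{1-a_{j+1}}\le1/(4q_j)$. The number $\vartheta=\sum_j2^{-a_j}$ is irrational.

Let $U$ be uniform on $[0,1)$ and let $V$ be an independent symmetric sign. The process
$$
X_t=U+t\vartheta\bmod1,\qquad Y_t^0=(-1)^tV,\qquad Y_t^1=0
$$
is stationary and ergodic, and $\tau=0$.

Take $n=n_j$ and $q=q_j$. There is an odd integer $b$ with $0<\vartheta-b/q\le1/(4qn)$. For $t\in[n]$, the point $X_t$ therefore lies in the arc $(U+i/q,\ U+(i+\frac14)/q]$ with $i\equiv tb\pmod q$. Each of these $q$ arcs holds $n/q$ observations, all with outcome $(-1)^iV$.

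Among the arcs with outcome $-1$, omit any that meets $0$, and then omit the first and last of the rest in $[0,1)$. Split at the endpoints of those that remain. The tree has at most $q\le n/k_n$ leaves, all nonempty. It equals $1$ except possibly on the retained arcs and the two end intervals, whose total length is at most $1/8+8/q$. Hence $\mu\hat f\ge3/4-16/q\ge5/8$.

Irrational rotations equidistribute uniformly over intervals and starting points. We can thus choose a deterministic $n'\ge n$ with $|(P'-\mu)\hat f|\le1/8$. Then $\hat\tau\le-1/2$. ∎

### B.4. Inference

*Proof of Theorem 5.* The main task is to prove that, for any deterministic sets $I=I_n\subseteq[n]$,
$$
\frac1{\sqrt n}\sum_{t\in I}\bigl\{(\hat f-f)(X_t)-\mu(\hat f-f)\bigr\}\to0\quad\text{in probability.} \tag{B.7}
$$
We multiply the sum by a bounded function of itself and delete observations near each summand, as in Stein's method. Constants may depend on $M$, $N$, and the mixing bound.

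*Step 1: notation.* For $S\subseteq[n]$ with $|S|\ge n/2$, let $h_S$ be a tree grown and averaged on $S$. Let $\mathbb E_S$ denote expectation over its partition, with the data fixed. Put
$$
g_S=h_S-f-\mu(h_S-f),\qquad U_S=\frac1{\sqrt n}\sum_{t\in I\cap S}g_S(X_t).
$$
Let $\#_S(A)$ count the observations of $S$ in $A$. With the supremum taken over rectangles $\prod_i(a_i,b_i]$, possibly unbounded, define
$$
Z_S=\sup_A\bigl(|S|\mu(A)-\#_S(A)\bigr),\qquad \chi_S=\min\{1,(2-Z_S/k)_+\}.
$$
Indicators of rectangles lie in $\mathcal H_{2N+1}$. So (B.3) gives $\mathbb EZ_{[n]}\le C\sqrt n=o(k)$, and $\mathbb P(\chi_{[n]}=1)\to1$.

Let $\psi(u)=\max\{-1,\min\{u,1\}\}$, and set
$$
\Phi_S(x)=\chi_S\,\mathbb E_S[g_S(x)\psi(U_S)],\qquad \Gamma_S(x)=\mathbb E_S|g_S(x)|.
$$
Both functions are bounded by $4M$ and depend only on the observations in $S$. Also $\mu\Phi_S=0$.

*Step 2: adding one observation.* Put $\gamma=\varepsilon+1/k=o(n^{-1/2})$. If $S'$ is $S$ with one observation added, we claim that for all $x$,
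$$
|\Gamma_{S'}(x)-\Gamma_S(x)|\le C\gamma,\qquad |\Phi_{S'}(x)-\Phi_S(x)|\le C\gamma+Cn^{-1/2}\Gamma_{S'}(x). \tag{B.8}
$$
Couple the two partitions so that they agree with probability at least $1-\varepsilon$. When they agree, $h_{S'}-h_S$ vanishes outside the leaf $A$ of the new observation. On $A$ its absolute value is at most $2M/\#_S(A)\le2M/k$. Thus $|g_{S'}-g_S|\le4M/k$, which gives the first bound.

For the second bound, $|Z_{S'}-Z_S|\le1$ gives $|\chi_{S'}-\chi_S|\le1/k$. This settles the case $\chi_S=0$. If $\chi_S>0$, then $|S|\mu(A)\le\#_S(A)+2k\le3\#_S(A)$. When the partitions agree, it follows that
$$
\sqrt n\,|U_{S'}-U_S|\le4M+\frac{2M}{\#_S(A)}\bigl(\#_S(A)+|S|\mu(A)\bigr)\le12M .
$$
The claim now follows from the Lipschitz property of $\psi$ and the identity
$$
g_{S'}\psi(U_{S'})-g_S\psi(U_S)=g_{S'}\bigl(\psi(U_{S'})-\psi(U_S)\bigr)+(g_{S'}-g_S)\psi(U_S).
$$

*Step 3: deleting a growing window.* Write $U$, $\chi$, and $g$ for the quantities with $S=[n]$. Then
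$$
\mathbb E[\chi U\psi(U)]=\frac1{\sqrt n}\sum_{t\in I}\mathbb E\Phi_{[n]}(X_t).
$$
Fix $t$. Let $S_j=\{s\in[n]:|s-t|\ge j\}$ for $0\le j\le J=\lfloor n/4\rfloor$. These sets have at least $n/2$ elements, and consecutive ones differ by at most two. With $D_j=\Phi_{S_j}-\Phi_{S_{j+1}}$,
$$
\Phi_{[n]}=\sum_{j<J}D_j+\Phi_{S_J}.
$$

For $j\ge1$, the joint law of $X_t$ and the observations in $S_j$ is within $3\beta(j)$ of the product law in total variation. Indeed, making the observations up to $t-j$, the variable $X_t$, and the observations from $t+j$ on mutually independent costs at most $2\beta(j)$. Restoring the dependence between the two outer parts costs at most $\beta(j)$.

Under the product law, $D_j(X_t)$ has mean zero. By (B.8), $\sup_x|D_j(x)|\le Cn^{-1/2}$ for large $n$. Hence
$$
|\mathbb ED_j(X_t)|\le Cn^{-1/2}\beta(j).
$$
In the same way, $|\mathbb E\Phi_{S_J}(X_t)|\le C\beta(J)$.

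Fix an integer $q\ge1$. For $j<q$, we instead apply (B.8) repeatedly to get
$$
|D_j(X_t)|\le Cq\gamma+Cn^{-1/2}\Gamma_{[n]}(X_t).
$$
Summing over $j$ and $t$ yields
$$
\mathbb E[\chi U\psi(U)]\le C\Bigl(q^2\sqrt n\,\gamma+q\,\mathbb EP_n|g|+\sum_{j\ge q}\beta(j)+\sqrt n\,\beta(J)\Bigr).
$$
By (B.2), $\mathbb EP_n|g|\to0$. Letting $n\to\infty$ and then $q\to\infty$ shows that $\mathbb E[\chi\min\{U^2,|U|\}]\to0$, and so $\mathbb E[\chi|U|]\to0$.

The sum in (B.7) is the average of $U$ over the trees. The factor $\chi$ is common to all trees and equals one with probability tending to one. This proves (B.7).

*Step 4: the limit laws.* By (B.4) and Theorem 1, the analogue of (B.7) holds for sets of post-treatment periods, with $n'$ in place of $n$. Substituting $\hat f=f+(\hat f-f)$ into (B.1) gives the stated expansion.

The term $\mu(\hat f-f)$ cancels in each $\hat\tau_j$. Hence
$$
\hat\tau_j-\tau=\bar u^1_j-\bar u_j^0+o_{\mathbb P}\bigl(n^{-1/2}+(n')^{-1/2}\bigr),
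$$
where the bars denote block averages.

A centered stationary sequence with a finite $p$th moment, $p>2$, and $\sum_t\beta(t)^{1-2/p}<\infty$ satisfies the central limit theorem with its long-run variance (Ibragimov, 1962). This applies to each of the $2K$ blocks. Removing the first $\lceil\ell^{1/4}\rceil$ periods from each block of length $\ell$ does not affect these limits, and it leaves diverging gaps between blocks. By mixing, the limits are therefore independent.

Let $v=\sigma_0^2/n+\sigma_1^2/n'$. Along any subsequence on which $n/n'$ converges in $[0,\infty]$, the vector $\bigl((\hat\tau_j-\tau)/\sqrt{Kv}\bigr)_{j\le K}$ converges to $\mathcal N(0,I_K)$. It thus converges along the full sequence. The expansions also give $\hat\tau=K^{-1}\sum_j\hat\tau_j+o_{\mathbb P}(\sqrt v)$. Both limit laws follow by continuous mapping. ∎

*Proof of Theorem 6.* A node is split only if $s>4k$, and always if $s\ge5k$. Each child gets at least $s/4$ observations, and each direction is the only one offered with probability at least $\rho$. This gives the $(1/4,k,5k)$ rules and the leaf size requirement on subsamples.

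Put $\lambda=4M^2\eta$. Adding an observation to a group increases its residual sum of squares by an amount in $[0,4M^2]$. Candidates of adjacent rank in the same direction therefore have weights within a factor $e^\lambda$ of each other.

In each drawn direction, the candidates have the consecutive ranks in $[s/4,3s/4]$, and there are at least $s/4$ of them. So every candidate is an endpoint of a run of at least $s/8$ consecutive candidates. Given the drawn directions, its probability is at most
$$
\Bigl(\sum_{0\le j<s/8}e^{-\lambda j}\Bigr)^{-1}\le e\Bigl(\frac8s+\lambda\Bigr). \tag{B.9}
$$

Now add an observation to a node with $s>4k$ observations, keeping the drawn directions. Old ranks change by at most one. The two candidate sets thus differ by at most five elements per direction: the new observation, and at most two at each end of the range. By (B.9), these elements have total probability at most $CN(1/s+\lambda)$ under either distribution.

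The weight of each common candidate changes by a factor in $[e^{-\lambda},1]$. Conditioned on the common candidates, the two distributions are therefore within $\lambda$ in total variation. Altogether, the two split distributions are within $CN(1/s+\lambda)$.

Grow the trees for $S$ and $S'$ together, with a maximal coupling at each node. Until they first disagree, only nodes on the path of the new observation hold different data. Along this path, the counts from $S$ shrink by a factor of at most $3/4$ at each split. The path therefore has at most $C\log n$ split nodes, and the sum of $1/s$ over them is at most $1/k$.

The stopping probabilities differ by at most $1/k$, and only if $4k\le s<5k$. This happens at no more than one node of the path. Adding the probabilities of disagreement gives the bound $CN(1/k+\lambda\log n)$. ∎
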